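# Spectral Embeddings of Random Geometric Graphs: Optimal Neighbor Counts on Manifolds of Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvectors of a local kernel matrix are a standard representation of data with nonlinear structure. We determine, up to logarithmic factors, how many neighbors each of $N$ observations needs for these eigenvectors to approximate their population counterparts. Our convergence theorem covers every bounded density on a smooth closed manifold of any dimension $d$. It allows a hard cutoff and distances estimated under strong noise.

For $d\le3$, the critical neighbor count is $N^{(4-d)/(4+d)}$ for a density with a nondegenerate mode and $N^{1-d/4}$ for the uniform density. Below it, the sample eigenvectors are asymptotically orthogonal to the population eigenfunctions, and no other estimator is uniformly consistent. For $d\ge4$, a power of $\log N$ neighbors suffices. When $d\ge3$, sampling can shift the eigenvalues by far more than the eigengap. The main step is to prove that this shift is the same throughout a curved manifold, to a precision finer than the gap.

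## 1 Introduction

Kernel PCA [2] and related methods represent a data set by the leading eigenvectors of a matrix of local similarities. Wang and Ding [1] recently extended such embeddings to strong noise. They observe $x_i=s_i+z_i$, estimate the distances between the clean signals $s_i$, join the pairs within a radius $r$, and use the eigenvectors of the weighted adjacency matrix.

Let $d$ be the intrinsic dimension, so that a point has of order $k=Nr^d$ neighbors. If the estimated distances have multiplicative error $a_N$ and additive error $b_N$, the guarantee of [1, Section 3.4] requires
$$a_N+\frac{b_N}r+\Big(\frac{\log N}k\Big)^{1/(d+2)}\ll\mathrm{gap}.\tag{1}$$
Here the population eigengap is measured relative to the top eigenvalue. The sampling term is costly because the gap shrinks with $r$. On a circle it forces $k\gg N^{6/7}$, and it forces a power of $N$ in every dimension. Yet $\log N$ neighbors already connect the graph. How local can the graph be before its embedding stops describing the population?

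The table gives the answer in two basic cases, omitting logarithmic factors.

| Density | Gap | Sufficient $k$ by (1) | Threshold, $d\le3$ | Sufficient $k$, $d\ge4$ |
|---|---|---|---|---|
| Nondegenerate mode | $r$ | $N^{(d+2)/(2d+2)}$ | $N^{(4-d)/(4+d)}$ | polylogarithmic |
| Uniform | $r^2$ | $N^{(2d+4)/(3d+4)}$ | $N^{1-d/4}$ | polylogarithmic |

The sufficiency in both rows follows from one theorem for arbitrary bounded densities. Near the top of the spectrum, the sampling term in (1) can be replaced by $k^{-2/(4-d)}$ for $d\le3$, and dropped for $d\ge4$.

### 1.1 Overview of the method

The adjacency matrix is a degree matrix minus a graph Laplacian, so the fluctuations of the degrees act as a random potential. Their size $k^{-1/2}$ is far above the gap, and they raise the spectrum by at least order $1/k$. On a curved manifold this shift could depend on the location. A variation of order $r^2$ could already change the eigenvectors. For polylogarithmic $k$, no finite expansion in $1/k$ has that accuracy.

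The proof has three steps.

1. We absorb the potential into an approximate ground state, defined by a discounted nonlinear equation.
2. We show that the mean of the remaining potential is constant, apart from the population degree. To do so, we move the sample along an almost isometric flow and follow the response through all scales.
3. We obtain a general density by deleting points from a uniform sample.

### 1.2 Related literature

For a fixed kernel, spectral convergence is classical [3, 4]. Noisy observations are treated in [1, 5], and [6] gives higher-order perturbation bounds for positive semidefinite kernels. A bound that compares sample and population eigenvalues directly, without a shift, cannot cover our range when $d\ge3$ (Remark 3.4). The tendency of kernel eigenfunctions to concentrate where the density is high is used for clustering in [7].

Graph Laplacians converge near the connectivity scale [8, 9]; see also [10]. There, subtracting or dividing by the degrees removes the potential studied here. We use the discretization idea of [8], as does [1].

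For random Schrödinger operators, four is the critical dimension of a white noise potential [11], and [12] studies eigenvalue fluctuations on the lattice. A transition at the upper spectral edge of one-dimensional band random graphs is proved in [13]. Localization on planar geometric graphs is studied numerically in [14].

Several ideas in the proof come from elsewhere. The exponential change of unknown is used in [15, 16]. Combining a massive term with sensitivity estimates is standard in stochastic homogenization [17]. Means and fluctuations are controlled separately in [18], and differential equations in the scale go back to [19]. Lemma D.3(c) is close in spirit to the localization of electrical flows [20].

### 1.3 Notation

Write $L=\log N$, and let $\operatorname{osc}$ denote supremum minus infimum. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

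Constants in $\lesssim$ may depend on the manifold, the density and the kernel function. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\lesssim L^CY$ up to a negligible term, with $C$ depending only on $d$.

### 1.4 Organization

Section 2 defines the embedding. Section 3 states the convergence theorem, and Section 4 its converse and the thresholds. The appendices contain the proofs.

## 2 Methodology

Let $s_1,\dots,s_N$ be independent with density $f$ on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^m$, and put $f_*=\|f\|_\infty$. We write $dx$ or $\mathrm{vol}$ for the volume measure, and $B(x,t)$ for the intersection of $\mathcal M$ with a Euclidean ball.

**Kernel matrix.** Given symmetric input distances $D_{ij}$, a deterministic radius $r=r_N$ and a kernel function $W$, set
$$K_{ij}=\frac{W(D_{ij}/r)}{Nf_*r^d}\quad(i\ne j),\qquad K_{ii}=0.$$
Up to the factor $f_*r^d$, which only fixes the units, this is the matrix of [1]. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $v_j$.

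**Population operator.** With $w(x,y)=r^{-d}W(|x-y|/r)$, define
$$\mathcal K\phi(x)=\int w(x,y)\phi(y)\frac{f(y)}{f_*}\,dy,\qquad\varrho(x)=\int w(x,y)\,dy.$$
Let $\gamma_1\ge\gamma_2\ge\cdots$ be the positive eigenvalues of $\mathcal K$, with eigenfunctions $\phi_j$ orthonormal in $L^2(f\,dx)$. Their sampled versions are $\boldsymbol\phi_j=N^{-1/2}(\phi_j(s_i))_{i\le N}$.

## 3 Guarantees for the spectral embedding

### 3.1 Setting and assumptions

**Clean signals.** The manifold $\mathcal M$ is fixed, smooth, embedded, compact and connected, without boundary. The density $f$ is fixed and bounded. It may be discontinuous or vanish, so its support may have a boundary and several components.

**Kernel function.** The function $W\ge0$ has bounded variation, vanishes on $(1,\infty)$, and is bounded away from zero on $[0,1/2]$. We normalize $\int_{\mathbb R^d}W(|x|)\,dx=1$. This includes the unweighted graph and all the hard-cutoff kernels of [1].

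**Input distances.** Following [1], the *affine event* is the event that
$$\big|D_{ij}-|s_i-s_j|\big|\le a_N|s_i-s_j|+b_N\quad\text{for all }i,j.$$

### 3.2 Convergence to the population operator

**Theorem 3.1 (Convergence).** There is a constant $A=A(d)$ with the following property. Let $\varepsilon=\varepsilon_N\to0$ satisfy
$$\varepsilon\ge r^2,\qquad k\,\varepsilon^{(4-d)_+/2}\ge L^A,\qquad a_N+b_N/r=o(\varepsilon).\tag{2}$$
Fix $J$, and suppose that $1-\gamma_{J+1}=O(\varepsilon)$. Then there are deterministic $c_N\to0$ such that the following hold w.o.p. on the affine event.

(a) *(Eigenvalues)* $\max_{j\le J+1}|\lambda_j-\gamma_j-c_N|=o(\varepsilon)$.

(b) *(Embedding)* If $\gamma_J-\gamma_{J+1}\gtrsim\varepsilon$, then
$$\Big\|\sum_{j\le J}\big(v_jv_j^{\mathsf T}-\boldsymbol\phi_j\boldsymbol\phi_j^{\mathsf T}\big)\Big\|=o(1).$$

The natural choice is $\varepsilon=\max\{r^2,1-\gamma_{J+1}\}$. The theorem rests on the following statement about uniform samples.

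**Proposition 3.2 (Approximate ground state).** Assume the first two conditions in (2). Let $\Pi$ be a Poisson process on $\mathcal M$ with constant intensity $n=Nf_*$. There are deterministic $\Lambda\to1$ such that, w.o.p., some $h:\Pi\to[1,1+1/L]$ satisfies
$$\Big|\frac1{n\,h(x)}\sum_{y\in\Pi}w(x,y)h(y)-\Lambda-(\varrho(x)-1)\Big|\le\frac\varepsilon L\qquad\text{for all }x\in\Pi.$$

**Remark 3.3 (Strong noise).** Under the hypotheses of [1, Section 3.2], the denoised distances of that paper satisfy the affine event with probability tending to one. For a fixed centered clean law and noise covariance $\sigma^2I_p$, the errors are
$$a_N\lesssim\sigma^2\big(1+\sqrt{p/N}\big),\qquad b_N\lesssim\sigma\sqrt{(1+p\sigma^2/N)L}.$$
The last condition of (2) therefore holds if $p\sigma^2\lesssim N$ and $\sigma\sqrt L=o(r\varepsilon)$. The signal-to-noise ratio may be as small as $1/N$.

**Remark 3.4 (The shift is needed).** For constant $f$, the eigenvalue $\lambda_1$ is at least the root mean square of the row sums of $K$, whose variance is of order $1/k$. Hence $c_N\gtrsim1/k$ when $kr^2\to0$. For $d\ge4$, the shift can be an inverse power of $\log N$ while the gap is $N^{-2/d+o(1)}$.

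## 4 Optimality

### 4.1 Failure below the threshold

**Theorem 4.1 (Localization).** Let $d\le3$ and $k\ge L$, and use the clean distances. Let $\ell=\ell_N=O(1)$ satisfy $k(r/\ell)^{4-d}\to0$. Suppose that $f$ is bounded away from zero on $B(x_0,2\ell)$, uniformly in $N$. Then, for every fixed $j$,
$$\frac1{\sqrt{N\ell^d}}\sum_{i:\,s_i\in B(x_0,\ell)}|v_j(i)|\longrightarrow0\quad\text{in probability}.$$

Thus any mass that $v_j$ puts in the ball sits on a vanishing fraction of its points. With $\varepsilon=r^2/\ell^2$, the hypothesis reads $k\varepsilon^{(4-d)/2}\to0$, the opposite of (2).

### 4.2 Critical neighbor counts

Consider two cases.

- **(U)** The density is constant. Put $\varepsilon=r^2$ and $k_*=N^{(4-d)_+/4}$.
- **(M)** The density is $C^2$ and has a unique maximizer $x_0$, with nondegenerate Hessian $-f_*S$. Put $\varepsilon=r$ and $k_*=N^{(4-d)_+/(4+d)}$.

Let $\kappa=\frac12\int x_1^2W(|x|)\,dx$. As $r\to0$, the ratios $(1-\gamma_j)/\varepsilon$ converge to the eigenvalues $e_1<e_2\le\cdots$ of a Schrödinger operator (Appendix C.2). In case (U), it is $-\kappa\Delta+\lim r^{-2}(1-\varrho)$ on $\mathcal M$. In case (M), it is the harmonic oscillator $-\kappa\Delta+\frac12\xi^{\mathsf T}S\xi$ on $\mathbb R^d$.

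**Corollary 4.2 (Thresholds).** Assume (U) or (M), and let $r\to0$.

(a) If $k\ge k_*L^A$ and $a_N+b_N/r=o(\varepsilon)$, both conclusions of Theorem 3.1 hold for every $J$ with $e_J<e_{J+1}$.

(b) If $d\le3$ and $L\le k\ll k_*$, then, even with clean distances, $v_j^{\mathsf T}\boldsymbol\phi_i\to0$ in probability for all fixed $i,j$.

(c) In the range of (b), there are densities $f_N$, bounded in $C^2$, such that the $N$-samples from $f$ and $f_N$ are at total variation distance $o(1)$, while the angle between their leading population eigenfunctions stays bounded away from zero.

We do not determine the best power of the logarithm, or the behavior at $k\asymp k_*$.

## A Proof of Proposition 3.2

**Conventions for the appendices.** Put $n=Nf_*$, $\zeta=L^{-A_0}$ and $\eta=\zeta^4$. The constant $A_0=A_0(d)$ is large compared with the exponents hidden in $\prec$, and $A$ is large compared with $A_0$.

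Partition $\mathcal M$ into *cells* of diameter at most $\eta r$ and volume $\gtrsim(\eta r)^d$. A measure is *regular* if it gives each cell its volume up to a factor $1\pm\eta$. By Bernstein's inequality, $n^{-1}\sum_{x\in\Pi}\delta_x$ is regular, even with $\eta/4$ in place of $\eta$, except with probability $e^{-L^3}$. General estimates for regular measures are in Appendix D.

**Idea of the proof.** We define a function $F$ such that $h=e^{(1-\theta)F}$ has potential $V=\theta F$. Concentration controls $F-\mathbb EF$. The gradient of $\mathbb EF$ is the mean response to a deformation of the kernel, which we represent by a random function $Z$ (Lemma A.1). A direct bound on $Z$ loses a factor $1/\theta$. Its derivatives in the sample and in $\log\theta$ do not (Lemma A.2), and this allows an induction on the scale.

### A.1 The discounted equation

If $r\ge N^{-1/(d+5)}$, then $h=1$ and $\Lambda=1$ work by Bernstein's inequality. So assume that $r$ is smaller.

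We may also assume that $W$ is smooth and constant near zero. Indeed, all bounds below depend on $W$ only through its total variation and its lower bound on $[0,1/2]$. For fixed $N$, the conclusion passes to limits of kernels that converge almost everywhere and at zero, by compactness in $h$ and $\Lambda$.

Let
$$\nu=n^{-1}\sum_{x\in\Pi}\delta_x+N^{-10}\mathrm{vol}.$$
The second term is the *background*. For $\theta\in(0,1/2]$ and $q=1-\theta$, let $F=F_\theta$ solve
$$e^{F(x)}=\int w(x,y)e^{qF(y)}\,\nu(dy),\qquad x\in\mathcal M.\tag{A.1}$$
After taking logarithms this is a contraction in the supremum norm. Hence $F$ exists, is unique, and depends smoothly on the data. Put
$$V=\theta F,\qquad H=e^{F-\min F},\qquad\varpi=H^2e^{-V},\qquad\pi=\varpi\nu,\qquad p(x,y)=\frac{w(x,y)}{H(x)H(y)}.$$
By the maximum principle, $V$ lies between the extremes of $\log\int w(\cdot,y)\nu(dy)$. In particular, $V=O(\eta)$ if $\nu$ is regular.

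Equation (A.1) says that $P(x,dy)=p(x,y)\pi(dy)$ is a Markov kernel. Let $p_t$ be the density of $P^t$ with respect to $\pi$, and set
$$G=\sum_{t\ge1}q^{t-1}p_t,\qquad G_x=G(x,\cdot),\qquad Q(x,dy)=\theta G(x,y)\pi(dy).$$
Then $Q$ is also a Markov kernel. Differentiating (A.1) in the mass at a point $u$, and in $\theta$, gives
$$\frac{\partial F(x)}{\partial\nu(u)}=G(x,u)\varpi(u),\qquad\theta\partial_\theta F=-QF.\tag{A.2}$$
Thus $-\theta\partial_\theta V=QV-V$, so $\operatorname{osc}V$ does not increase as $\theta$ decreases.

From now on,
$$\theta\ge\theta_{\min}:=\max\{\varepsilon,r^2/\zeta^2\},\qquad R:=L^2r/\sqrt\theta\prec\zeta.$$
Call $\nu$ *good* if it is regular and $\operatorname{osc}F\le3\zeta$. Call it *very good* if it is regular with $\eta/2$ and $\operatorname{osc}F\le2\zeta$.

For good $\nu$, Lemma D.3 gives $G\prec\Gamma$, where $\Gamma$ is a deterministic symmetric kernel of range $R$ with
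$$\int\Gamma(x,y)\,dy\prec\frac1\theta,\qquad\Gamma\le\eta^2n,\qquad\int\Gamma(x,y)^2\,dy\le\eta^2n.\tag{A.3}$$
Its Harnack inequality lets us move an argument of $G$ by $O(r)$, and replace $\nu$ by $\mathrm{vol}$ in integrals of products of $G$, at the cost of a constant. By (A.2) and continuity, adding mass at most $2/n$ to a very good measure changes $F$ by $O_\prec(\eta^2)$ and keeps the measure good.

**Exceptional configurations.** For every configuration, $|V|\lesssim\log(N+|\Pi|)$. Iterate $H=\int wHe^{-V}d\nu$ a bounded number of times, keeping only the background in all but the last integration. This gives $H(z)\le(N+|\Pi|)^CH(y)$ for $|y-z|\le r$. Hence $p(x,y)\varpi(y)$ and $G(x,y)\varpi(y)$ also have polynomial bounds. Events of negligible probability therefore contribute negligibly to the expectations below.

### A.2 The gradient of the mean

Fix $x_0\in\mathcal M$ and a unit tangent vector at $x_0$. Let $Y$ be the divergence-free field of Lemma D.1(b), and let $\dot w(y,z)$ be the derivative of $w$ when both points follow its flow. Define the weight
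$$\omega(x)=R^2+|x-x_0|^2.$$
It changes by a bounded factor over distances $O(R)$. Lemma D.1 gives
$$\int|\dot w(y,z)|\,dz\lesssim\omega(y),\qquad\int\dot w(y,z)\,dz=\dot\varrho(y):=Y\cdot\nabla\varrho(y),\qquad\|\dot\varrho\|_{C^1}\lesssim r^2.\tag{A.4}$$

Put $\sigma=qe^{-V}\nu$ and $\widetilde G(x,y)=H(x)G(x,y)H(y)$. Then
$$\widetilde G=w+w\sigma w+w\sigma w\sigma w+\cdots,$$
where a measure between two kernels denotes integration. For distinct $y,z$, let
$$\Sigma=\frac qn\big(e^{-V(y)}\delta_y+e^{-V(z)}\delta_z\big).$$
Let $\mathsf S$ be the inverse of $I-\widetilde G\Sigma$, acting on functions on $\{y,z\}$. For good $\nu$, this $2\times2$ matrix is $I+O_\prec(\eta^2)$. Define a symmetric bilinear form and a function by
$$\mathcal T(\varphi,\psi)=\iint\dot w(y,z)\,e^{-V(y)-V(z)}\,(\mathsf SH\varphi)(y)\,(\mathsf SH\psi)(z)\,dy\,dz,\qquad Z(x)=\mathcal T(G_x,1).$$
Set $Z=0$ if $\nu$ is not good.

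**Lemma A.1.** If $\nu$ is very good w.o.p., then
$$Y\cdot\nabla\mathbb EF=\dot\varrho+q\,\mathbb EZ+O_\prec(\zeta\omega).$$

*Proof.* *Step 1: moving the sample.* The flow of $Y$ preserves the law of $\nu$. Moving both $\nu$ and $x$ along it is the same as changing the kernel in the direction $\dot w$. Differentiating (A.1) shows that $Y\cdot\nabla\mathbb EF(x)$ is the expectation of
$$\int\dot w(x,z)e^{-V(z)}\frac{H(z)}{H(x)}\nu(dz)+q\iint\dot w(y,z)e^{-V(y)-V(z)}\frac{\widetilde G(x,y)H(z)}{H(x)}\nu(dy)\nu(dz).$$
The background contributes $O(N^{-8})$, and $\dot w$ vanishes on the diagonal.

Apply the Mecke formula. It turns a sum over distinct Poisson points into a volume integral, with those points added to the configuration. By (A.4), the first term has mean $\dot\varrho(x)+O(\zeta\omega(x))$. The second has mean
$$q\iint\dot w(y,z)\,\mathbb E\Big[e^{-V'(y)-V'(z)}\frac{\widetilde G'(x,y)H'(z)}{H'(x)}\Big]dy\,dz,\tag{A.5}$$
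where primes refer to $\nu'=\nu+(\delta_y+\delta_z)/n$.

*Step 2: the effect of two points.* Let $\nu$ be very good and $|y-z|\le r$. Write $e^{F'-F}=1+U$, so that $0\le U\prec\eta^2$, and normalize $H'=H(1+U)$. We have $(1+U)^q=1+qU-qU_2$ with $0\le U_2\le\theta U^2$. Subtracting the two equations (A.1) and inverting $I-w\sigma$ gives
$$HU=q^{-1}\widetilde G\Sigma\big[H(1+U)^q\big]-\widetilde G\sigma\big[HU_2\big].$$
Hence $U\lesssim G_y/n$. Since $q^{-1}(1+U)^q=1+U+O(\theta)$, the same identity and (A.3) give
$$H'=\mathsf SH+O_\prec(\theta\eta^2)\quad\text{on }\{y,z\}.$$

Next, $0\le V'-V\le\theta U$. Thus $\sigma'=\sigma+\Sigma-\tau$, for a measure $0\le\tau\lesssim\theta U\nu'$. The resolvent identity $\widetilde G'=\widetilde G+\widetilde G(\Sigma-\tau)\widetilde G'$ gives
$$\widetilde G'(x,y)=(\mathsf S\widetilde G_x)(y)+O_\prec\Big(\frac\theta n\int\Gamma(y,a)^2\Gamma(a,x)\,da\Big).$$

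*Step 3: summing the errors.* The bracket in (A.5) differs from the corresponding factor in $Z(x)$ by
$$O_\prec\Big(\theta\eta^2\Gamma(x,y)+\frac{\Gamma(x,y)^2}n+\frac\theta n\int\Gamma(y,a)^2\Gamma(a,x)\,da\Big).$$
The middle term comes from $H'(x)$. By (A.3) and (A.4), the integral of this error against $|\dot w|$ is $O_\prec(\eta^2\omega(x))$. ∎

### A.3 Variations of the response

**Lemma A.2.** Let $\nu$ be good, and put $\mathcal Z=1+\sup|Z|/\omega$.

(a) $\theta Z=\dot\varrho+O_\prec(\zeta\omega)$. In particular, $\mathcal Z\prec1/\theta$.

(b) $|\partial Z(x)/\partial\nu(u)|\prec\mathcal Z\,\omega(x)\,\Gamma'(x,u)$, where $\Gamma'$ is deterministic, $\Gamma'\prec\eta^2n$ and $\int\Gamma'(x,u)^2du\prec\eta^2n$.

(c) $\theta\partial_\theta Z=-QZ+O_\prec(\zeta\mathcal Z\omega)$.

*Proof.* The integrand of $Z(x)$ is $\dot w(y,z)G(x,y)(1+O(\zeta))$, and $\theta\int G(x,y)\,dy=1+O(\zeta)$. With (A.4), this proves (a).

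*Step 1: a cancellation.* We claim that
$$|\mathcal T(G_x,G_u)|\prec\mathcal Z\,\omega(x)\,\Gamma(x,u).\tag{A.6}$$
Write $\varphi=G_x$, $\psi=G_u$ and $|\nabla\varphi|(y)=\operatorname{osc}_{B(y,r)}\varphi$. By symmetry,
$$\mathcal T(\varphi,\psi)=\iint\dot w(y,z)\sum_{a,b\in\{y,z\}}t_{ab}\varphi(a)\psi(b)\,dy\,dz,$$
where $t=t(y,z)$ is a bounded symmetric $2\times2$ matrix. Therefore
$$\mathcal T(\varphi,\psi)-\mathcal T(\varphi\psi,1)=-\iint\dot w\,t_{yz}\,(\varphi(y)-\varphi(z))(\psi(y)-\psi(z))\,dy\,dz.$$
By Lemma D.3(c), this is $O_\prec(\omega(x)\Gamma(x,u))$.

Put $\chi=(I-qP)(\varphi\psi)$. Since $(I-qP)\varphi=p(x,\cdot)$, and likewise for $\psi$,
$$\chi(y)=\psi(y)p(x,y)+\varphi(y)p(u,y)-\theta\varphi(y)\psi(y)-q\int(\varphi(a)-\varphi(y))(\psi(a)-\psi(y))P(y,da).$$
Lemma D.3 gives $\int|\chi|\,d(\mathrm{vol}+\nu)\prec\Gamma(x,u)$, and $\chi$ is negligible outside $B(x,2R)$. Finally, $\varphi\psi=\chi+q\int G_a\,\chi(a)\pi(da)$, so
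$$\mathcal T(\varphi\psi,1)=\mathcal T(\chi,1)+q\int Z\chi\,d\pi.$$
This proves (A.6).

*Step 2: a general variation.* Let $\partial$ be either of the derivatives in (b) and (c), and put $g=\partial F$. The function $Z$ does not depend on the normalization of $H$, so we may take $\partial H=gH$. Also $\partial\widetilde G=\widetilde G(\partial\sigma)\widetilde G$. Writing $HG_x=\widetilde G_x/H(x)$ in the definition of $Z$, we find
$$\partial Z(x)=\mathcal T\big(G_x,g-g(x)\big)+\int G(x,a)Z(a)H(a)^2\,\partial\sigma(da)+\mathcal R(x).\tag{A.7}$$
The remainder comes from differentiating $\mathsf S$ and $e^{-V(y)-V(z)}$. It satisfies
$$|\mathcal R(x)|\lesssim\int\omega(y)G(x,y)\Big[\sup_{B(y,r)}|\partial V|+\eta|\partial q|+\frac1n\int G(y,a)^2|\partial\sigma|(da)\Big]dy.$$

*Step 3: adding mass at $u$.* Here
$$g=\varpi(u)G_u,\qquad\partial V=\theta g,\qquad\partial\sigma=qe^{-V(u)}\delta_u-\theta g\sigma.$$
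By (A.6) and (A.7), the bound in (b) holds with the composed kernel
$$\Gamma'=\Gamma\,(I+\Gamma_2)(I+\theta\Gamma),\qquad\Gamma_2(y,a)=\Gamma(y,a)^2/n.$$
The kernels $\Gamma_2$ and $\theta\Gamma$ are symmetric with row integrals $\prec1$. They therefore have norm $\prec1$ on $L^2$ and on $L^\infty$, and $\Gamma'$ inherits the required bounds from (A.3).

*Step 4: changing $\theta$.* For $\partial=\theta\partial_\theta$, we have
$$\partial q=-\theta,\qquad\partial V=\theta(F-QF)=O(\theta\zeta),\qquad\partial\sigma=-(\theta/q+\partial V)\sigma.$$
Since $H^2\sigma=q\pi$, the second term of (A.7) is $-QZ(x)+O_\prec(\zeta\mathcal Z\omega(x))$. By (A.3), $\mathcal R\prec\zeta\omega$. Finally,
$$g-g(x)=-\theta\int G_u\,\big(F(u)-QF(x)\big)\,\pi(du).$$
By (A.6), the first term of (A.7) is $O_\prec(\zeta\mathcal Z\omega(x))$. ∎

### A.4 Induction on the scale

We show that, for every dyadic $\theta_0\in[\theta_{\min},1/2]$, w.o.p. $\nu$ is regular with $\eta/2$ and $\operatorname{osc}F_{\theta_0}\le\zeta$. For $\theta_0=1/2$, this follows from $V=O(\eta)$.

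Suppose it holds down to $\theta_0\ge2\theta_{\min}$. By the monotonicity of $\operatorname{osc}V$, on one event of overwhelming probability $\nu$ is very good for all $\theta\in[\theta_0/2,1/2]$. For these $\theta$, put
$$\mathfrak e=\frac{\|\nabla(\mathbb EV-\varrho)\|_\infty}{qr^2}.$$

*Step 1: the mean of $Z$.* Lemma A.1 gives
$$\theta\,\mathbb EZ=\dot\varrho+q^{-1}Y\cdot\nabla(\mathbb EV-\varrho)+O_\prec(\zeta\theta\omega).\tag{A.8}$$
Since $r^2/\theta\le\omega$, we get $|\mathbb EZ|\lesssim(1+\mathfrak e)\omega$.

*Step 2: concentration of $Z$.* Suppose $\mathcal Z\le z$ w.o.p., for a deterministic $z$. By Lemma A.2(b) and Gronwall's inequality, $\mathcal Z$ stays below $2z$ while one point is added. Lemmas A.2(b) and D.4 then give $|Z-\mathbb EZ|\prec\eta z\omega$ at all points of $\Pi$, w.o.p.

For arbitrary $x$, we have $Z(x)=\mathcal T(p(x,\cdot),1)+qPZ(x)$, and the first term is $O(\omega(x))$. Hence, w.o.p.,
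$$\mathcal Z\le C(1+\mathfrak e)+z/2.$$
Start from Lemma A.2(a) and repeat this $O(L)$ times. We obtain, w.o.p.,
$$\mathcal Z\lesssim1+\mathfrak e,\qquad|Z-\mathbb EZ|\prec\eta(1+\mathfrak e)\omega\quad\text{on }\Pi.\tag{A.9}$$

*Step 3: the flow.* Let $t=\log\frac1{2\theta}$ and
$$y(t)=r^{-2}\big(\theta\,\mathbb EZ(x_0)-\dot\varrho(x_0)\big),$$
with the expectation restricted to the event above. On $B(x_0,R)$ we have
$$\theta\omega\prec r^2,\qquad|Y|\le1+CR,\qquad|\dot\varrho-\dot\varrho(x_0)|\lesssim r^2R.$$
The probability measure $Q(x_0,\cdot)$ is carried by $\Pi\cap B(x_0,R)$, up to mass $O(N^{-9})$. Lemma A.2(c), (A.9) and (A.8) therefore give, for some $\delta\prec\zeta$,
$$y'+y\le\mathfrak e+\delta(1+\mathfrak e).$$
By Lemma A.2(a), $|y(0)|\le\delta$. By (A.8), $\mathfrak e\le\sup y+\delta$, where the supremum is over $x_0$ and the tangent direction.

With $I(t)=\int_0^te^{s-t}\mathfrak e(s)\,ds$, it follows that
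$$\mathfrak e\le3\delta+(1+\delta)I,\qquad I'=\mathfrak e-I\le3\delta+\delta I.$$
Since $t\lesssim L$, we conclude that $\mathfrak e\lesssim\delta L\prec\zeta$. As $\mathcal M$ is connected,
$$\operatorname{osc}(\mathbb EV-\varrho)\prec\zeta r^2.\tag{A.10}$$

*Step 4: closing the induction.* By (A.2), (A.3) and Lemma D.4, w.o.p.
$$|F-\mathbb EF|\prec\eta\quad\text{on }\Pi.\tag{A.11}$$
By (A.10), $\operatorname{osc}\mathbb EF\lesssim r^2/\theta\le\zeta^2$. Equation (A.1) extends the oscillation bound from $\Pi$ to $\mathcal M$ at a cost $O(\eta)$. Hence $\operatorname{osc}F_{\theta_0/2}\le\zeta$.

The constants in these estimates do not change from one scale to the next. Each use of Lemma D.4 multiplies the failure probability by a fixed power of $N$, and at most $O(L)$ uses are chained. All failure probabilities are thus at most $\exp(-L^3+O(L^2))$.

*Step 5: conclusion.* Take a dyadic $\theta\in[\theta_{\min},2\theta_{\min})$ and $h=H^q$. By (A.1),
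$$\frac1{n\,h(x)}\sum_{y\in\Pi}w(x,y)h(y)=e^{V(x)}+O(N^{-10}).$$
We have $\eta\theta\le2\zeta^2\varepsilon$. So (A.10) and (A.11) give $V=c+\varrho-1+O_\prec(\zeta\varepsilon)$ on $\Pi$, for a deterministic $c=O(\zeta)$. The proposition follows with $\Lambda=e^c$. ∎

## B Proof of Theorem 3.1

**Idea of the proof.** Conjugation by $h$ turns the kernel matrix into a graph Laplacian with killing. Such a form is a sum of nonnegative terms, so relative errors $o(1)$ in it are harmless.

For a measure $\alpha$, write
$$\mathcal E_\alpha(u)=\frac12\iint w(x,y)(u(x)-u(y))^2\,d\alpha\,d\alpha.$$
For two measures, put
$$\mathcal E_{\alpha,\beta}(u)=\mathcal E_\alpha(u)+\iint w(x,y)u(x)^2\,\alpha(dx)\beta(dy).$$
Place $\alpha$ and $\beta$ on two copies of $\mathcal M$, and extend $u$ by zero to the second. Then $\mathcal E_{\alpha,\beta}(u)$ is the energy of this extension for the measure $\alpha+\beta$.

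*Step 1: thinning.* Keep each point of $\Pi$ with probability $f/f_*$. Let $\nu$ and $\nu^c$ put mass $1/n$ on the kept and the deleted points. They are independent, with means $\mu=(f/f_*)\mathrm{vol}$ and $\mu^c=\mathrm{vol}-\mu$.

Exactly $N$ points are kept with probability $\gtrsim N^{-1/2}$, and they then form an independent sample from $f$. So it suffices to work in the Poisson model. There, $\nu+\nu^c$ and $\nu+\mu^c$ are regular w.o.p.

*Step 2: the ground state transform.* Let $K^0$ be the matrix built from the clean distances, acting on $L^2(\nu)$, and let $\Lambda'=\Lambda-W(0)/(nr^d)$. Expand the square in
$$\tfrac12\iint w(x,y)h(x)h(y)(u(x)-u(y))^2,$$
taken with respect to $\nu+\nu^c$, and use Proposition 3.2. Uniformly in $u$,
$$\langle hu,(\Lambda'-K^0)hu\rangle_\nu=(1+o(1))\mathcal E_{\nu,\nu^c}(u)+\int(1-\varrho)u^2d\nu+o(\varepsilon)\|u\|_\nu^2.\tag{B.1}$$
For the population operator we have the exact identity
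$$\langle u,(1-\mathcal K)u\rangle_\mu=\mathcal E_{\mu,\mu^c}(u)+\int(1-\varrho)u^2d\mu.\tag{B.2}$$

*Step 3: the deleted points.* We use the following consequence of the matrix Bernstein inequality [21]. Consider a Poisson sum of nonnegative quadratic forms in dimension $O(N)$. Suppose each term is at most $\eta\mathcal B$ and the mean is at most $\mathcal B$, for a positive definite form $\mathcal B$. Then, w.o.p., the sum differs from its mean by at most $o(1)\mathcal B$.

Condition on $\nu$, and take $\mathcal B=\mathcal E_{\nu,\mu^c}+\varepsilon\|\cdot\|_\nu^2$. A deleted point $y$ contributes $n^{-1}\int w(x,y)u(x)^2\nu(dx)$, which is at most $\eta\mathcal B(u)$ by Lemma D.3(d). Hence (B.1) holds with $\mu^c$ in place of $\nu^c$.

*Step 4: the input errors.* Let $\delta=2(a_N+b_N/r)$, and let $e_\delta$ be as in (D.1). On the affine event,
$$|\langle hu,(K-K^0)hu\rangle_\nu|\lesssim n^{-2}\sum_{x\ne y\in\Pi}e_\delta(x,y)u(x)^2.$$
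Color the points red or blue by fair coins. The right side is four times the average, over colorings, of the sum restricted to red $x$ and blue $y$.

Condition on the red points, whose doubled empirical measure is regular w.o.p. The restricted sum is then a Poisson sum as in Step 3. Its mean is at most $C\delta=o(\varepsilon)$ times the squared norm of $u$ on the red points. The red energy is at most the full energy, so w.o.p. the restricted sum is
$$o(1)\big(\mathcal E_{\nu,\nu^c}(u)+\varepsilon\|u\|_\nu^2\big).$$
By Markov's inequality, w.o.p. the exceptional colorings have negligible total weight. Hence (B.1) also holds with $K$ in place of $K^0$.

*Step 5: comparing two measures.* Suppose $\alpha+\beta$ and $\alpha'+\beta$ are regular. For $u\in L^2(\alpha)$, extended by zero, let $\bar u$ be its $(\alpha+\beta)$-average on each cell. We construct a linear map $\mathcal I:L^2(\alpha)\to L^2(\alpha')$ with
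$$\mathcal E_{\alpha',\beta}(\mathcal Iu)\le(1+C\eta)\mathcal E_{\alpha,\beta}(u),\qquad\|\mathcal Iu-\bar u\|^2_{\alpha'+\beta}\le\|u-\bar u\|^2_{\alpha+\beta}\lesssim\mathcal E_{\alpha,\beta}(u).\tag{B.3}$$
The last inequality follows from Lemma D.2.

In a cell where $\alpha$ has more mass than $\alpha'$, scale it down. In the other cells, add the missing mass as a new point carrying the value $\bar u$. The added mass is at most $2\eta$ times the cell volume. By Jensen's inequality and Lemma D.2, the energy grows by at most a factor $1+C\eta$. Define $\mathcal Iu$ on each cell as the average under the modified $\alpha$.

Let $w_-$ be the infimum of $w$ over each pair of cells. By Jensen's inequality, averaging does not increase the energy with kernel $w_-$, or the distance to $\bar u$. Since $w-w_-\le e_{2\eta}$, by (D.2) restoring $w$ costs a factor $1+C\eta$. This proves (B.3).

*Step 6: conclusion.* Apply Step 5 with $\beta=\mu^c$, in both directions between $\mu$ and $\nu$. Let $u$ be a unit vector of energy $O(\varepsilon)$. Both $u$ and $\mathcal Iu$ are within $O(\sqrt\varepsilon)$ of $\bar u$. So $\mathcal I$ changes the norm by $o(1)$ and the integral of $(1-\varrho)u^2$ by $o(\varepsilon)$.

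The min–max principle, applied first from $\mu$ to $\nu$ and then back, gives
$$\Lambda'-\lambda_j=1-\gamma_j+o(\varepsilon),\qquad j\le J+1.$$
This is (a), with $c_N=\Lambda'-1$.

The functions $h\mathcal I\phi_1,\dots,h\mathcal I\phi_J$ are asymptotically orthogonal with equal norms. The trace of $\Lambda'-K$ on their span is within $o(\varepsilon)$ of its minimum over $J$-dimensional subspaces. Since $\lambda_J-\lambda_{J+1}\gtrsim\varepsilon$, this span is at angle $o(1)$ from the span of $v_1,\dots,v_J$.

Finally, $|\phi_j|=|\mathcal K\phi_j|/\gamma_j\lesssim r^{-d/2}$ and $\|\phi_j-\bar\phi_j\|_\mu^2\lesssim\varepsilon$. By Bernstein's inequality, $\|\phi_j-\bar\phi_j\|_\nu=o(1)$ w.o.p. Thus $\|h\mathcal I\phi_j-\phi_j\|_\nu=o(1)$, which proves (b). ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

**Idea of the proof.** A spread-out eigenvector gives nearly optimal test vectors in many small balls. A typical fluctuation in the number of points would raise the top eigenvalue of each such ball above $\lambda_j$. This cannot be likely in many balls at once.

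*Step 1: a level below $\lambda_j$.* Fix a small $\tau>0$, and put $\rho=\tau\ell$ and $n_0=N\rho^d$. The hypotheses give $\rho/r\to\infty$, $n_0\to\infty$ and $(r/\rho)^2=o(n_0^{-1/2})$.

Cover $B(x_0,\ell)$ by $T\asymp\tau^{-d}$ balls $B_a=B(c_a,\rho)$ with $\rho$-separated centers. Let $\Lambda_a$ be the top eigenvalue of the restriction of $K$ to $3B_a$.

Let $\mathbb P^\circ$ be the Poisson law with intensity $Nf$. For events determined by a region of $f$-mass at most $1/2$, comparing binomial and Poisson probabilities gives $\mathbb P\le2\mathbb P^\circ$. Choose $t_*$ with
$$\frac1T\sum_a\mathbb P^\circ(\Lambda_a>t_*)\le\sqrt\tau\le\frac1T\sum_a\mathbb P^\circ(\Lambda_a\ge t_*).$$

Split the balls $3B_a$ into boundedly many classes, each with total mass at most $1/2$ and mutual distances above $r$. In some class, $\sum\mathbb P^\circ(\Lambda_a\ge t_*)\gtrsim\tau^{-1/2}$. By independence and Chebyshev's inequality, at least $j$ of these events occur with probability $1-O(\sqrt\tau)$. In that case $\lambda_j\ge t_*$.

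*Step 2: adding points.* Fix $\delta>0$. Let $\Omega_a$ be the following event: every ball of radius $2r$ contains at most $Ck$ sample points of $3B_a$, and some unit vector $u\ge0$ supported in $2B_a$ satisfies
$$\sum_iu_i\ge\delta\sqrt{n_0},\qquad u^{\mathsf T}Ku\ge t_*-\delta^{-1}(r/\rho)^2.$$
Add an independent Poisson process of intensity $n_0^{-1/2}Nf$ in $3B_a$. For a new point $z$, put $y_z=n^{-1}\sum_iw(z,s_i)u_i$.

On $\Omega_a$, the sum $\sum_zy_z$ has conditional mean $\gtrsim\delta$ and variance $O(n_0^{-1/2})$. There are $O(\sqrt{n_0})$ new points. Hence $\|y\|^2\gtrsim\delta^2n_0^{-1/2}$ with probability tending to one.

Test the enlarged matrix with $(u,cy)$, for a small constant $c$. Its top eigenvalue exceeds $u^{\mathsf T}Ku$ by at least a constant times $\delta^2n_0^{-1/2}$, and therefore exceeds $t_*$.

The law of the enlarged process has a density with bounded second moment with respect to $\mathbb P^\circ$. By Cauchy–Schwarz, $\mathbb P^\circ(\Omega_a)\lesssim\mathbb P^\circ(\Lambda_a>t_*)^{1/2}$ for large $N$. Therefore
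$$\frac1T\sum_a\mathbb P(\Omega_a)\lesssim\tau^{1/4}.\tag{C.1}$$

*Step 3: cutting the eigenvector.* Suppose that $\lambda_j\ge t_*$ and that the normalized sum in the theorem is at least $\delta_0$. With probability tending to one, all balls of radius $2r$ contain $O(k)$ points, and each $3B_a$ contains $O(n_0)$. Write $v=v_j$ and
$$m_a=\sum_{s_i\in3B_a}v(i)^2,\qquad l_a=n_0^{-1/2}\sum_{s_i\in B_a}|v(i)|.$$
Then $\sum m_a\lesssim1$, $l_a\lesssim\sqrt{m_a}$ and $\sum l_a\gtrsim\delta_0\sqrt T$.

The indices with $m_a>1/(\delta_1T)$ or $l_a<\delta_1/\sqrt T$ contribute $O(\sqrt{\delta_1T})$ to the last sum. Choose $\delta_1$ small in terms of $\delta_0$. Then at least $\delta T$ indices remain, where $\delta>0$ depends on $\delta_0$ but not on $\tau$.

For a remaining index, take a $\rho^{-1}$-Lipschitz cutoff $\chi$ that equals one on $B_a$ and vanishes outside $2B_a$. Then
$$(\chi v)^{\mathsf T}K(\chi v)=\lambda_j\|\chi v\|^2-\tfrac12\sum_{i,i'}K_{ii'}v(i)v(i')(\chi_i-\chi_{i'})^2\ge t_*\|\chi v\|^2-C(r/\rho)^2m_a.$$
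Also $l_a^2\lesssim\|\chi v\|^2\le m_a$. After decreasing $\delta$, the vector $u=\chi|v|/\|\chi v\|$ shows that $\Omega_a$ occurs.

By (C.1) and Markov's inequality, the normalized sum is at least $\delta_0$ with probability $O(\tau^{1/4}/\delta)+o(1)$. Let $N\to\infty$ and then $\tau\to0$. ∎

### C.2 Proof of Corollary 4.2

*The population limit.* Substitute $\psi=(f/f_*)\phi$. The numbers $1-\gamma_j$ are the min–max values of
$$\frac{\mathcal E_{\mathrm{vol}}(\psi)+\int(f_*/f-\varrho)\psi^2}{\int(f_*/f)\psi^2}.$$
We use the standard limit of nonlocal energies [22, 23]. The functionals $r^{-2}\mathcal E_{\mathrm{vol}}$ Γ-converge in $L^2$ to $\kappa\int|\nabla\psi|^2$, and sequences of bounded norm and energy are locally precompact. By (D.2), these Euclidean statements apply in almost isometric charts.

In case (U), this gives convergence of the min–max values and eigenspaces directly.

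In case (M), use normal coordinates $\sqrt r\,\xi$ at $x_0$, and divide the quotient by $r$. The potential converges locally uniformly to $\frac12\xi^{\mathsf T}S\xi$. The bound $f_*/f-1\gtrsim|x-x_0|^2$ prevents mass from escaping, and the denominator is $(1+O(r))\int\psi^2$ on functions of bounded quotient. The same conclusion follows.

*Part (a).* The limit gives the hypotheses on $\gamma_j$, and $k\ge k_*L^A$ gives the second condition in (2).

*Part (b).* Put $\ell=r/\sqrt\varepsilon$ and $t=\lceil1/\varepsilon\rceil$. From $\phi_i=\gamma_i^{-t}\mathcal K^t\phi_i$ and the bound on $p_t$ in Lemma D.3(a) for the volume measure, we get $|\phi_i|\lesssim\ell^{-d/2}$.

In case (U), apply Theorem 4.1 to a ball containing $\mathcal M$. In case (M), the mass of $\phi_i^2$ outside $B(x_0,C\ell)$ is $O(C^{-2})$. Apply Theorem 4.1 inside this ball and Cauchy–Schwarz outside it, and let $C\to\infty$.

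*Part (c).* Take $f_N\propto f(1+\varepsilon\chi)$, where $\chi$ is a fixed nonconstant smooth bump rescaled to width of order $\ell$, centered at $x_0$ in case (M). Since $\varepsilon\le\ell^2$, these densities are bounded in $C^2$.

The squared Hellinger distance between the samples is $O(N\varepsilon^2\ell^d)=O(k\varepsilon^{(4-d)/2})=o(1)$. The population limit above applies to $f_N$, with the bump subtracted from the potential. Two Schrödinger operators whose potentials differ by a nonconstant function cannot share a positive ground state. ∎

## D Technical lemmas

### D.1 Geometry

**Lemma D.1.**

(a) $\|\varrho-1\|_{C^2}\lesssim r^2$, and $r^{-2}(\varrho-1)$ converges uniformly as $r\to0$.

(b) For each $x_0$ and unit tangent vector $e$, there is a smooth divergence-free field $Y$ with $Y(x_0)=e$ and uniformly bounded derivatives. Its flow changes $\log|y-z|$ at rate $O(|y-x_0|^2+r^2)$ whenever $|y-z|\le r$.

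*Proof.* (a) In polar normal coordinates, $\mathrm{vol}\,B(x,t)$ is its Euclidean value times $1+t^2u(x,t)$, with $u$ smooth up to $t=0$. Integrate $r^{-d}\,\mathrm{vol}\,B(x,rt)$ against $-dW(t)$.

(b) For $d=1$, take the unit tangent field. Otherwise use normal coordinates at $x_0$, where the metric satisfies $\partial_eg_{ij}=S_{ijl}x^l+O(|x|^2)$. The field with components
$$e_j-\tfrac14(S_{jil}+S_{jli}-S_{ilj})x^ix^l$$
has Lie derivative of the metric $O(|x|^2)$, and hence divergence $O(|x|^2)$. Integrating along the first coordinate removes the divergence by a correction of order $|x|^3$. The resulting flux form is closed, so it is locally exact. Cutting off its primitive extends the field to $\mathcal M$.

By the first variation formula, geodesic distances change at the stated relative rate. The squared Euclidean and geodesic distances differ by a smooth function that vanishes to fourth order on the diagonal. This adds $O(r^2)$ to the rate. ∎

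### D.2 Regular measures

The results of this subsection and the next also hold, with the same proofs, for a regular measure spread over two copies of $\mathcal M$.

Let $e_\delta(x,y)$ be $r^{-d}$ times the oscillation of $W$ within distance $\delta$ of $|x-y|/r$. Since $W$ has bounded variation, for regular $\nu$ and $\delta\le1$,
$$\int e_\delta(x,y)\,dy\lesssim\delta,\qquad\int e_\delta(x,y)\,\nu(dy)\lesssim\delta+\eta,\qquad\int w(x,y)\,\nu(dy)=\varrho(x)+O(\eta).\tag{D.1}$$

**Lemma D.2 (Poincaré inequality).** For regular $\nu$ and $r\le\rho\lesssim1$,
$$\rho^{-d}\iint_{|x-y|\le\rho}(u(x)-u(y))^2d\nu\,d\nu\lesssim\Big(\frac\rho r\Big)^2r^{-d}\iint_{|x-y|\le r/2}(u(x)-u(y))^2d\nu\,d\nu.$$
If $\rho\lesssim r$ and the left integral is restricted to a ball of radius $O(r)$, the right one may be restricted to a concentric ball of radius $O(r)$.

*Proof.* Let $\tilde u(x)$ be a $\nu$-average of $u$ with a Lipschitz bump weight supported in $B(x,r/4)$. Both $r^2|\nabla\tilde u(x)|^2$ and the mean square of $u-\tilde u(x)$ on this ball are at most a constant times the variance of $u$ there. Apply the classical Poincaré inequality to $\tilde u$ on balls of radius $O(\rho)$, and sum over a cover with bounded overlap. ∎

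Let $e\ge0$ be a symmetric kernel of range $2r$ whose row integrals against $\nu$ are at most $\delta$. Comparing $u(x)$ and $u(y)$ through the points of $B(x,r)$ and using the lemma gives
$$\iint e(x,y)(u(x)-u(y))^2\,d\nu\,d\nu\lesssim\delta\,\mathcal E_\nu(u).\tag{D.2}$$

### D.3 Green functions

**Lemma D.3.** Assume the first two conditions in (2). Let $\nu$ be regular, $d\pi/d\nu\asymp1$ and $H\asymp1$. Suppose $p(x,y)=w(x,y)/(H(x)H(y))$ defines a Markov kernel $P$ with respect to $\pi$. For $\theta\in[\varepsilon,1/2]$, define $q,p_t,G,R$ as in Appendix A.1, and put
$$\Gamma(x,y)=\sum_{1\le t\le L^2/\theta}(r\sqrt t)^{-d}\,\mathbf 1\{|x-y|\le Lr\sqrt t\}.$$

(a) We have $p_t\lesssim1+(r\sqrt t)^{-d}$ and $G\prec\Gamma$. The bounds (A.3) hold, the first also with $\nu$ in place of $\mathrm{vol}$.

(b) $G(x,y')\lesssim G(x,y)$ whenever $|y-y'|\le r$.

(c) With $|\nabla\varphi|(y)=\operatorname{osc}_{B(y,r)}\varphi$,
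$$\int\big(|\nabla G_x||\nabla G_u|+\theta G_xG_u\big)\,d(\mathrm{vol}+\nu)\prec\Gamma(x,u).$$

(d) For every point $y$ and function $g$,
$$\frac1{nr^d}\int_{B(y,2r)}g^2\,d\nu\lesssim L^C\eta^2\big(\mathcal E_\nu(g)+\varepsilon\|g\|_\nu^2\big).$$

Every regular $\nu$ carries such a chain: take $H=\int w(\cdot,y)\nu(dy)$ and $\pi=H\nu$.

*Proof.* (a) We follow Nash's argument. Let $m_t=\|p_t(x,\cdot)\|_\pi^2$, so $m_1\lesssim r^{-d}$. The difference $m_t-m_{t+1}$ is the $\pi$-integral of the variance of $p_t(x,\cdot)$ under $P(y,\cdot)$. It therefore controls the energy over pairs within distance $r/2$. Comparing with averages over $\rho$-balls, Lemma D.2 gives
$$m_t\lesssim(\rho/r)^2(m_t-m_{t+1})+\rho^{-d}.$$
Optimizing in $\rho$ yields $m_t-m_{t+1}\gtrsim r^2m_t^{1+2/d}$ as long as $m_t$ exceeds a constant. With Cauchy–Schwarz, this proves the bound on $p_t$.

Carne's formula [24] writes $P^t$ as an average of Chebyshev polynomials of $P$, whose degree is the absolute position of a simple random walk at time $t$. Each has norm at most one and range at most $r$ times its degree. Applied to the middle $t-2$ steps, it shows that $p_t(x,y)$ is negligible for $|x-y|>Lr\sqrt t$. The terms with $t>L^2/\theta$ have negligible sum, so $G\prec\Gamma$.

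Each term of $\Gamma$ has integral $\prec1$. Both $\Gamma$ and $\int\Gamma^2\,dy$ are
$$\prec r^{-d}\sum_{t\le L^2/\theta}t^{1-d/2}\prec r^{-d}\varepsilon^{-(4-d)_+/2}\lesssim nL^{-A}.$$

(b) We have $G_x=p(x,\cdot)+qPG_x$. A bounded number of iterations gives
$$G_x(y)\gtrsim r^{-d}\int_{B(y,3r)}G_x\,d\nu.$$
The right side dominates $PG_x(y')$ up to a constant. It also dominates $p(x,y')$, since $G_x\gtrsim r^{-d}$ on $B(x,r/2)$.

(c) Let $\varphi=G_x+e^{-L^2}$ and $\psi=G_u+e^{-L^2}$, so that $|\log(\varphi/\psi)|\lesssim L^2$. For a pair $(a,b)$, put
$$\alpha=\log\frac{\varphi(a)}{\varphi(b)},\qquad\beta=\log\frac{\psi(a)}{\psi(b)},\qquad m=\sqrt{\varphi(a)\varphi(b)\psi(a)\psi(b)}.$$
Then
$$\big(\varphi(a)\psi(b)-\varphi(b)\psi(a)\big)(\alpha-\beta)=2m(\alpha-\beta)\sinh\tfrac{\alpha-\beta}2,$$
$$2(\varphi(a)-\varphi(b))(\psi(a)-\psi(b))=4m\big(\cosh\tfrac{\alpha+\beta}2-\cosh\tfrac{\alpha-\beta}2\big).$$
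Since $t\sinh t\ge2(\cosh t-1)\ge t^2$, the sum of these two expressions is at least $m(\alpha^2+\beta^2)$. Integrate against $\frac q2p(a,b)\pi(da)\pi(db)$. With $\mathcal L=I-qP$, reversibility gives
$$\frac q2\iint m(\alpha^2+\beta^2)p\,d\pi\,d\pi+2\theta\int\varphi\psi\,d\pi\le\int(\psi\mathcal L\varphi-\varphi\mathcal L\psi)\log\frac\varphi\psi\,d\pi+2\int\psi\mathcal L\varphi\,d\pi.$$
Up to negligible terms, $\mathcal L\varphi=p(x,\cdot)$ and $\mathcal L\psi=p(u,\cdot)$. So the right side is $O_\prec(G(x,u))$.

From $G_x=p(x,\cdot)+qPG_x$ and the local form of Lemma D.2,
$$|\nabla G_x|(y)\lesssim r^{-d}\mathbf 1\{|y-x|\le2r\}+\Big(r^{-d}\iint_{B(y,Cr)^2}(\varphi(a)-\varphi(b))^2p\,d\pi\,d\pi\Big)^{1/2},$$
and likewise for $G_u$. By (b), the indicator terms contribute $O(G(x,u))$ to the integral in (c). Also by (b), the product of the two square roots is
$$\lesssim r^{-d}\iint_{B(y,Cr)^2}m(\alpha^2+\beta^2)p\,d\pi\,d\pi.$$
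Integrating in $y$ proves (c).

(d) Take $\theta=\varepsilon$. By Lemma D.2, $\int_{B(y,2r)}(g-Pg(y))^2d\nu\lesssim\mathcal E_\nu(g)$. By Cauchy–Schwarz for the form of $\mathcal L$,
$$Pg(y)^2\le\langle p(y,\cdot),G_y\rangle_\pi\langle g,\mathcal Lg\rangle_\pi\lesssim L^C\eta^2n\big(\mathcal E_\nu(g)+\varepsilon\|g\|_\nu^2\big).$$
Combining the two bounds proves (d). ∎

### D.4 Concentration

Let $D_u\Phi$ be the change in a functional $\Phi$ of $\Pi$ when the point $u$ is added.

**Lemma D.4.** Let $(\Phi_x)_{x\in\mathcal M}$ be functionals bounded by $(N+|\Pi|)^C$, and let $\beta(x)\ge N^{-C}$ be deterministic. Suppose that, on an event $\mathcal A$, for all $x$,
$$\sup_u|D_u\Phi_x|\le\beta(x),\qquad n\int(D_u\Phi_x)^2\,du\le\beta(x)^2.$$
Put $\bar\Phi(x)=\mathbb E\Phi_x$. Then $|\Phi_x-\bar\Phi(x)|\le5L^3\beta(x)$ for all $x\in\Pi$, except with probability $N^{C'}(\mathbb P(\mathcal A^c)+e^{-L^3})$.

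*Proof.* Fix $x$, and give the points independent uniform arrival times. By the Clark–Ocone formula [25], $\Phi_x-\bar\Phi(x)$ is the compensated Poisson integral of the conditional expectation of $D_u\Phi_x$ given the past. Split $D_u\Phi_x$ into its parts on $\mathcal A$ and on $\mathcal A^c$.

The first part gives a martingale with jumps at most $\beta(x)$ and predictable quadratic variation at most $\beta(x)^2$. By Freedman's inequality, its absolute value exceeds $3L^3\beta(x)$ with probability at most $2e^{-L^3}$.

The second part has second moment at most $N^{C'}(\mathbb P(\mathcal A^c)+e^{-N})$, so Chebyshev's inequality bounds it by $\beta(x)$.

Finally, adding $x$ itself changes $\Phi_x$ by at most $\beta(x)$ on $\mathcal A$. The Mecke formula then bounds the expected number of points of $\Pi$ at which the conclusion fails. ∎
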